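# Sample Complexity of Inverse Linear-quadratic Dynamic Games: A Sharp Threshold for Scalar Plants with Preview

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how much noisy data the inverse problem for a linear-quadratic dynamic game can require. A learner is given equilibrium feedback laws. It must return costs, with positive semi-definite state weights, whose game has a Nash equilibrium within $\eta$ of those laws. We consider two players sharing a known scalar plant that is driven by an unknown signal generator, with $n$ states in total and Gaussian process noise. For preview generators (strictly triangular, of norm at most one), the answer is decided by $\Gamma=a+f-1/f$, where $a>0$ and $f$ are the open-loop and closed-loop poles of the plant. If $\Gamma\le1$, then $O(n^5/\eta^2)$ samples suffice. If $\Gamma>1$ and $\eta$ is small, every learner needs exponentially many samples in the worst case, whichever equivalent game it aims for, and the base of the exponential tends to $\Gamma^2$ as $\eta\to0$. For general strictly contractive generators and nonnegative cross weights, the worst case over a bounded range of plants and gains lies between $(c/\eta)^{2n}$ and $(C/\eta)^{2n}$ for small $\eta$. Both barriers disappear if indefinite state weights are allowed. We also give a noise-free two-state example on which the algorithm of Martirosyan and Cao converges, although no game it produces after finitely many iterations has an equilibrium near the observed one.

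## 1. Introduction

A dynamic game describes several decision makers who act on one system with different objectives [1]. Linear-quadratic (LQ) games are a standard model of shared control, where the players often react to a preview of an external signal, such as the road ahead [2]. The inverse problem asks for costs that explain the observed behavior. It goes back to Kalman [3] for one player, and for games it typically has many solutions [4].

Martirosyan and Cao [5] therefore ask only for an *equivalent* game, that is, any game having the observed feedback laws as a Nash equilibrium (NE). Their model-based and model-free algorithms fix the control weights and tune positive semi-definite state weights, one player at a time, using exact dynamics or data without process noise. They regard the discrepancy between the resulting gains and the coupled equilibrium equations as negligible after enough iterations [5, Remark 4]. They also show that weight can be moved between a player's state cost and its cost on the opponents' inputs without destroying equivalence [5, Proposition 1].

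Statistical results on inverse games are more recent. Ren and Kamgarpour [6] bound the effect of cost and model errors in finite-horizon LQ games from above, with constants exponential in the squared horizon. Lower bounds are known for inverse normal-form, Stackelberg and mean-field games [7, 8, 9]. For a single controller, identification and stabilization can take exponentially many samples when the system is hard to excite or to control [10, 11, 12]. We know of no earlier lower bound for finding an equivalent LQ game. One ill-conditioned game does not give such a bound, because the learner already knows the equilibrium and may return a better-conditioned equivalent game.

We determine how much this freedom helps when two players share a known scalar plant and the signal model must be learned from noisy data.

- For preview generators we find the exact exponential growth rate of the sample complexity in the limit of small tolerance (Theorems 1 and 2). The key step is to minimize the amplification of model errors over all admissible costs, in closed form.
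- Cross weights matter. Keeping them at zero can turn a polynomial problem into an exponential one, whereas allowing negative ones does not improve the growth rate.
- For general strictly contractive generators and nonnegative cross weights, the worst-case exponent of $1/\eta$ is exactly $2n$ (Theorems 3 and 4).
- On the same classes, polynomially many samples suffice to identify the system, to fit each player separately, or to find an approximately equivalent game with indefinite state weights (Lemma 5 and Proposition 1).

The lower bounds apply to every extension of [5] to noisy data that keeps the state weights positive semi-definite and, for Theorem 3, the cross weights nonnegative. The reduction to testing nearby systems with no common solution follows [11, 12]. Theorem 3 uses the classical sensitivity of a Jordan block to a corner perturbation [13]. The distinction between approximate best responses and proximity to an exact equilibrium is studied for finite games in [14].

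Section 2 sets up the games and the learning problem. Section 3 treats preview generators and Section 4 general ones. Section 5 gives examples, and Section 6 lists what remains open.

## 2. Problem formulation

This section introduces the games, reduces their equilibrium conditions to two equations, and defines the sample complexity.

*Notations.* The Euclidean and spectral norms are written $\|\cdot\|$, and the Frobenius norm $\|\cdot\|_F$. The unit vectors are $e_m$, and $\mathbf 1=(1,1)^\top$. For a player $i\in\{1,2\}$, the other player is $j$. The positive constants $c$ and $C$ may change from line to line and never depend on $n$, $\eta$ or $\epsilon$.

### 2.1. LQ games with a signal generator

Let $x=(z,w)\in\mathbb R\times\mathbb R^L$, where $L=n-1$, and consider

$$x(t+1)=Ax(t)+e_1\big(u_1(t)+u_2(t)\big),\qquad A=\begin{pmatrix}a&d\\0&S\end{pmatrix},\tag{1}$$

with $a>0$ and $S$ stable. The plant state is $z$ and the external signal is $w$. The system is stabilizable, as assumed in [5]. If $S$ is a shift and $d=e_1^\top$, then $w$ is a preview of a disturbance acting on the plant.

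Player $i$ uses $u_i=-K_ix$ and has the cost

$$J_i=\sum_{t\ge0}\big(x^\top Q_ix+R_{ii}u_i^2+R_{ij}u_j^2\big),\qquad R_{ii}>0.\tag{2}$$

In a stabilizing pair, $K_i$ is a *best response* if it minimizes $J_i$, for every initial state, among the gains that keep the pair stabilizing. An NE is a stabilizing pair of mutual best responses.

We divide $J_i$ by $R_{ii}$, so that $R_{ii}=1$, and write $r_i=R_{ij}$ for the cross weight. Let $K_i=(k_i,\ell_i)$, and let $(q_i,y_i)$ be the first row of $Q_i$, where $k_i$ and $q_i$ are scalars. Put $k=(k_1,k_2)^\top$, and let $\Lambda$ and $Y$ be the $2\times L$ matrices with rows $\ell_i$ and $y_i$. The closed-loop pole of the plant is $f=a-k_1-k_2$. For $f\ne0$ define

$$g=\frac1f-f,\qquad \kappa=a-\frac1f=k_1+k_2-g,\qquad p=\frac kf,\tag{3}$$

$$H=I+p\mathbf 1^\top,\qquad D=\begin{pmatrix}f+k_1&r_1k_2\\r_2k_1&f+k_2\end{pmatrix},\qquad G=H^{-1}D.\tag{4}$$

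Note that $H^{-1}=I-k\mathbf 1^\top/a$ and $H^{-1}p=k/a$.

**Lemma 1.** *At every NE we have $f\neq0$ and*

$$gk_i=q_i+k_i^2+r_ik_j^2\qquad(i=1,2),\tag{5}$$

$$H\Lambda=pd+(Y+D\Lambda)S.\tag{6}$$

*Conversely, let $0<f<1$ and $k_i\ge0$. If the $i$-th equation of (5) and the $i$-th row of (6) hold, then $K_i$ is the unique best response to $K_j$. No sign condition on $Q_i$ or $r_i$ is needed.*

*Proof.* Let $F=A-e_1(K_1+K_2)$ be stable. Let $P_i$ solve

$$P_i=Q_i+K_i^\top K_i+r_iK_j^\top K_j+F^\top P_iF,$$

and put $\phi=K_i-e_1^\top P_iF$. Replacing $K_i$ by $K_i+\Delta$, with $F'=F-e_1\Delta$ stable, changes $P_i$ by

$$\sum_{t\ge0}(F'^\top)^t\big[(1+e_1^\top P_ie_1)\Delta^\top\Delta+\Delta^\top\phi+\phi^\top\Delta\big]F'^t.$$

Taking $\Delta$ to be a small negative multiple of $\phi$ shows that a best response has $\phi=0$. If $\phi=0$ and $e_1^\top P_ie_1\ge0$, the same formula shows that $K_i$ is the unique best response.

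Since $Fe_1=fe_1$, the first row $\rho$ of $P_i$ is the unique solution of

$$\rho=(q_i,y_i)+k_iK_i+r_ik_jK_j+f\rho F.$$

Hence $\phi=0$ if and only if the row $\tilde\rho=(q_i,y_i)+(f+k_i)K_i+r_ik_jK_j$ satisfies $\tilde\rho F=K_i$. In that case $\rho=\tilde\rho$ and $k_i=f\,e_1^\top P_ie_1$.

At an NE, $f=0$ would therefore give $k=0$ and $a=0$, which is excluded. For $f\ne0$, the first entry of $\tilde\rho F=K_i$ is (5), and it says that the first entry of $\tilde\rho$ is $p_i$. The remaining entries are then row $i$ of (6). ∎

Only the first row of $Q_i$ matters. Any first row with $q_i>0$ has the positive definite completion

$$Q_i=q_i^{-1}(q_i,y_i)^\top(q_i,y_i)+\operatorname{diag}(0,I_L).\tag{7}$$

### 2.2. The inverse problem with noisy data

Call $(a,k)$ a *profile* if $0<f<1$ and $0<k_i<g$ for both players. Every NE of a game with $Q_i>0$ and $r_i\ge0$ gives a profile. Indeed, then $p_i=e_1^\top P_ie_1>0$ and $a=f(1+p_1+p_2)$, and (5) gives $k_i<g$.

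**Definition 1.** Weights $(Q_i,R_{ii},R_{ij})$ are *$\eta$-equivalent* for $(A,K_o)$ if the game with these weights and the dynamics $A$ has an NE with $\|K_i-K_{i,o}\|\le\eta$ for both players.

For $\eta=0$ this asks the game to share the observed equilibrium, as in [5]. The game may have other equilibria as well.

**Definition 2.** Fix a profile $(a,k_o)$, a number $\nu\in(0,1]$ and a bound $M$. The class $\mathcal G_n$ consists of the pairs $(A,K_o)$ with this profile such that

- $\|S\|\le\nu$, $\|d\|\le M$ and $\|K_{i,o}\|\le M$;
- $K_o$ is an NE for some weights with $0<Q_{i,o}\le MI$, $R_{ii,o}=1$ and $R_{ij,o}\ge0$.

The *preview class* $\mathcal P_n$ is the subset on which $S$ is strictly upper triangular.

**Assumption 1.** The learner knows the class and $K_o$, but not $(d,S)$. It observes (1) for $T$ steps from $x(0)=0$, with independent noise $\xi(t)\sim N(0,I_n)$ added to the right-hand side. Its inputs may be adaptive, randomized and arbitrarily large. It then returns weights with $Q_i\ge0$ and $R_{ii}>0$.

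For a class $\mathcal C$, let $T_\pm(\mathcal C,\eta)$ be the least $T$ for which some learner returns $\eta$-equivalent weights with probability at least $3/4$ on every instance. Define $T_+$ and $T_0$ in the same way for learners that must return $R_{ij}\ge0$ and $R_{ij}=0$, respectively. Then $T_\pm\le T_+\le T_0$.

**Problem formulation 1.** Find the growth in $n$ of these three quantities on $\mathcal P_n$.

**Problem formulation 2.** Find the worst-case dependence of $T_+(\mathcal G_n,\eta)$ on $\eta$ when $\nu<1$.

## 3. Problem 1: Preview games

In this section we show that the answer is governed by the two numbers

$$\Gamma(k)=a+f-\frac1f=f+\kappa,\qquad \Gamma_0(k)=\frac{f}{1-\sqrt{b_1b_2}},\quad\text{where } b_i=\frac{k_i}{f+k_i}.\tag{8}$$

We first establish properties shared by all admissible outputs, then prove the lower bound, and finally match it.

### 3.1. Properties shared by all admissible costs

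**Lemma 2.** *Let $k$ solve (5) with $k_i>0$, $0<f<1$ and $q_i\ge0$. Suppose that either (a) $\kappa>0$, or (b) $r_1=r_2=0$. Then $G$ has a real eigenvalue $\gamma$ with a left eigenvector $v=(v_1,-v_2)^\top$, where $v_1,v_2>0$ and $v_1+v_2=1$. In case (a),*

$$\Gamma(k)+\min_i\frac{q_i}{k_i}\le\gamma\le\Gamma(k)+\max_i\frac{q_i}{k_i}.\tag{9}$$

*In case (b), $\gamma=\Gamma_0(k)$, and the other eigenvalue of $G$ lies in $(0,f)$.*

*Proof.* Eliminating $r_i$ with (5) gives

$$G=fI-H^{-1}E,\qquad E=fH-D=\begin{pmatrix}0&(\kappa k_1+q_1)/k_2\\(\kappa k_2+q_2)/k_1&0\end{pmatrix}.\tag{10}$$

Let $J=\operatorname{diag}(1,-1)$. The matrix $JH^{-1}J$ has positive entries, and $JEJ=-E$. In case (a), the matrix $JGJ=fI+(JH^{-1}J)E$ therefore has positive entries.

Put $\bar v=(1/k_1,-1/k_2)^\top$. Since $\bar v^\top k=0$, we have $\bar v^\top H^{-1}=\bar v^\top$, and (10) gives

$$\bar v^\top G=\bar v^\top\operatorname{diag}\big(\Gamma+q_2/k_2,\ \Gamma+q_1/k_1\big).$$

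Thus $JGJ$ multiplies the entries of the positive row $\bar v^\top J$ by these two factors. By the Perron–Frobenius theorem, its Perron root lies between them and has a positive left eigenvector. Multiplying that eigenvector by $J$ and normalizing gives $v$.

In case (b),

$$G^{-1}=\frac1f\begin{pmatrix}1&b_1\\b_2&1\end{pmatrix}.$$

Its eigenvalues are $(1\pm\sqrt{b_1b_2})/f$, and the smaller one has the left eigenvector $(\sqrt{b_2},-\sqrt{b_1})^\top$. ∎

**Remark 1.** The transformation in [5, Proposition 1] lowers $q_i$ by raising $r_i$. It preserves the equilibrium but changes $\gamma$. By (9), when $\kappa>0$ it cannot push $\gamma$ below $\Gamma$ without making some $q_i$ negative.

A learner might also hedge by returning a game with many equilibria, one for each candidate system. The next lemma limits this. Sharper counts are known without cross weights [15], but we need a bound for arbitrary ones.

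**Lemma 3.** *For fixed $a>0$ and fixed weights, at most nine vectors $k$ satisfy the hypotheses of Lemma 2.*

*Proof.* Multiply (5) by $f=a-k_1-k_2$. This gives two polynomial equations of degree at most three. Let $Z\subset\mathbb C^2$ be their solution set. On $Z$ we have $f\ne0$, since $f=0$ forces $k=0$ and $a=0$. By Chevalley's theorem, $f(Z)$ is finite or has finite complement in $\mathbb C$.

Suppose that the complement is finite. Take a sequence in $Z$ with $f\to0$. Then $|g|\to\infty$ and $\mu:=k_1+k_2\to a$. Along a bounded subsequence, (5) would give $k\to0$, contradicting $\mu\to a$. Hence $|k_1|\to\infty$ and $k_2/k_1\to-1$.

Dividing (5) by $k_i^2$ gives $g/k_i\to1+r_i$. So $\omega:=1+r_1$ equals $-(1+r_2)$. Adding the two equations (5) now gives

$$g\mu=q_1+q_2-\omega\mu(k_1-k_2).$$

Dividing by $\mu k_1$ and passing to the limit yields $\omega=-2\omega$. Thus $\omega=0$ and $g\mu=q_1+q_2$, which contradicts $|g\mu|\to\infty$.

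Hence $Z$ lies on finitely many parallel lines $f=\text{const}$. On such a line, the first equation of (5) reads

$$(1+r_1)k_1^2-(g+2r_1\mu)k_1+q_1+r_1\mu^2=0.$$

It vanishes identically only if $r_1=-1$ and $g=2\mu$. This is impossible in case (b), and also in case (a), where $\mu>g>0$. Every $k$ under consideration is therefore an isolated point of $Z$. By Bézout's theorem there are at most $3\cdot3$ such points. ∎

### 3.2. Lower bound

The following is a standard testing argument [16], adapted to a list of nine guesses.

**Lemma 4.** *Consider 36 instances with the same $a$, $d$ and $K_o$, and with generators $S_0,\dots,S_{35}$. Assume the following.*

- *Each $S_m-S_0$ has at most one nonzero entry, of modulus at most $35\epsilon$.*
- *Under $S_0$, every entry of $w(t)$ has variance at most $n$.*
- *No permitted output is $\eta$-equivalent for ten of the instances.*

*Then a learner that succeeds with probability at least $3/4$ on each instance has $T\ge1/(35^2n\epsilon^2)$.*

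*Proof.* Let $\mathbb P_m$ be the law of the experiment under $S_m$. Let $\mathcal E_m$ be the event that the output is $\eta$-equivalent for instance $m$. Since $\sum_m\mathbb P_0(\mathcal E_m)\le9$, some $m$ has $\mathbb P_0(\mathcal E_m)\le1/4$, while $\mathbb P_m(\mathcal E_m)\ge3/4$.

Pinsker's inequality $\mathrm{KL}\ge2\,\mathrm{TV}^2$ and the chain rule for relative entropy give

$$\frac12\le \mathrm{KL}(\mathbb P_0\|\mathbb P_m)=\frac12\sum_{t<T}\mathbb E_0\|(S_m-S_0)w(t)\|^2\le\frac12Tn(35\epsilon)^2.$$

The last step holds for all inputs, because they do not affect $w$. ∎

**Theorem 1.** *Fix a profile and $\nu\in(0,1]$, and let $M$ be large enough, depending only on these. Let $n\ge3$ and $0<\eta\le1/250$, with*

$$\eta<\min\{k_{1,o},\ k_{2,o},\ f_o/2,\ (1-f_o)/2\}.$$

*Let $\gamma_\eta$ be the minimum of $\Gamma(k)$ over the box $|k_i-k_{i,o}|\le\eta$. If $\nu\gamma_\eta\ge1$, then*

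$$T_\pm(\mathcal P_n,\eta)\ge\frac{(\nu\gamma_\eta)^{2(n-3)}}{105^2\,n\,\eta^2}.\tag{11}$$

*The same statement holds for $T_0$ with $\Gamma_0$ in place of $\Gamma$.*

*Proof.* We first construct the instances. Put $\epsilon=3\eta(\nu\gamma_\eta)^{-(n-3)}$ and let $\theta\in\{0,\epsilon,\dots,35\epsilon\}$, so that $\theta<1/2$. Let $S_\theta$ have the superdiagonal $(\nu(1-\theta),\nu,\dots,\nu)$ and zeros elsewhere. Take

$$d=e_1^\top,\qquad \Lambda_o=\frac{k_o}a\,e_1^\top+\binom{1}{-1}e_2^\top.$$

Choose $r_i=0$ and $q_i=k_{i,o}(g_o-k_{i,o})>0$, so that (5) holds. Since $H_o\Lambda_o-p_od=\binom1{-1}e_2^\top$, equation (6) holds with

$$Y=\frac1{\nu(1-\theta)}\binom1{-1}e_1^\top-D_o\Lambda_o.$$

The completions (7) are bounded independently of $n$ and $\theta$. By Lemma 1, all 36 instances lie in $\mathcal P_n$.

Now suppose that one permitted output is $\eta$-equivalent for ten of them. The ten nearby equilibria satisfy the hypotheses of Lemma 2. For $T_\pm$, case (a) holds because $\Gamma(k)\ge1>f$. For $T_0$, case (b) holds. Equation (5) does not involve $\theta$, so by Lemma 3 two of these equilibria have the same $k$. They then also have the same $H$, $D$ and $G$.

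Call their signal gains $\Lambda_\theta$ and $\Lambda_{\theta'}$, and put $X=\Lambda_\theta-\Lambda_{\theta'}$. The first column of (6) gives $Xe_1=0$. The second column then shows that $\Lambda_\theta e_2/(1-\theta)=\Lambda_{\theta'}e_2/(1-\theta')$. Together with the remaining columns, this gives

$$Xe_2=\frac{\theta'-\theta}{1-\theta}\Lambda_\theta e_2,\qquad Xe_{m+1}=\nu GXe_m\quad(2\le m<L).$$

Take $v$ and $\gamma\ge\gamma_\eta$ from Lemma 2. The entries of $\Lambda_\theta e_2$ are within $\eta$ of $1$ and $-1$, so $v^\top\Lambda_\theta e_2\ge1-\eta$. The entries of $X$ have modulus at most $2\eta$. Hence

$$2\eta\ge|v^\top Xe_L|=(\nu\gamma)^{n-3}|v^\top Xe_2|\ge(\nu\gamma_\eta)^{n-3}\epsilon(1-\eta)=3\eta(1-\eta),$$

which is false.

Finally, $S_0^L=0$ and $\|S_0\|\le1$, so each entry of $w(t)$ has variance at most $L$. Lemma 4 gives (11). ∎

### 3.3. A matching algorithm

Let $\Theta=\binom dS$ denote the unknown part of $A$.

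**Lemma 5.** *On $\mathcal P_n$, and on $\mathcal G_n$ when $\nu<1$, least squares estimates $\Theta$ within $\epsilon/2$, with probability at least $3/4$, from $Cn^3/\epsilon^2$ samples. Here $0<\epsilon\le1$, and $C$ depends only on $\nu$.*

*Proof.* The learner can compute

$$x(t+1)-e_1\big(az(t)+u_1(t)+u_2(t)\big)=\Theta w(t)+\xi(t).$$

Regression over $t=1,\dots,m$ has the error $UV^{-1}$, where $U=\sum\xi(t)w(t)^\top$ and $V=\sum w(t)w(t)^\top$. Let $\zeta$ denote the last $L$ entries of $\xi$. Since $w(t+1)=Sw(t)+\zeta(t)$, we have $V\ge mI+W$, where

$$W=\sum_{t=0}^{m-1}\big(\zeta(t)\zeta(t)^\top-I+Sw(t)\zeta(t)^\top+\zeta(t)w(t)^\top S^\top\big).$$

On both classes $\mathbb E\|w(t)\|^2\le Cn^2$. Both $U$ and $W$ are sums of martingale differences, so $\mathbb E(\|U\|_F^2+\|W\|_F^2)\le Cn^3m$. By Markov's inequality, $\|U\|+\|W\|\le C\sqrt{n^3m}$ with probability at least $3/4$. If $m$ is a large enough multiple of $n^3/\epsilon^2$, this gives $V\ge mI/2$ and $\|UV^{-1}\|\le\epsilon/2$. ∎

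The procedure below serves to bound the number of samples. We make no claim about its running time.

**Algorithm A.**

1. Apply $u_i=-K_{i,o}x$ and form the estimate of Lemma 5. Select an instance of the class with gains $K_o$ whose parameters $(\hat d,\hat S)$ are within $\epsilon/2$ of the estimate. If there is none, return any permitted weights.
2. Select $\hat\Pi$ of least norm such that $H_o\Lambda_o=p_o\hat d+\hat\Pi\hat S$.
3. Choose a *design*: a profile $(a,k)$ and scalars $q_i,r_i$ that satisfy (5).
4. Put $\hat\Lambda=H^{-1}(p\hat d+\hat\Pi\hat S)$ and $Y=\hat\Pi-D\hat\Lambda$. Return $R_{ii}=1$, $R_{ij}=r_i$ and the matrices (7).

Step 2 is feasible by (6), applied to the weights that generate the selected instance. For those weights, (5) gives $0\le r_ik_{j,o}\le g_ok_{i,o}/k_{j,o}$. Hence $\|\hat\Pi\|\le C$, where $C$ depends only on $M$ and on a lower bound for $f_o$, $k_{1,o}$ and $k_{2,o}$. The constant in the next lemma has the same dependence.

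**Lemma 6.** *Suppose that the estimate in Step 1 is within $\epsilon/2$ of $\Theta$, and that the map $\mathcal T(X)=X-GXS$ is invertible. Then the returned game has an NE $(k,\Lambda)$ with*

$$\|\Lambda-\Lambda_o\|\le C\big(\|k-k_o\|+\epsilon\|\mathcal T^{-1}\|\big).$$

*Proof.* The true instance qualifies in Step 1, so $(\hat d,\hat S)$ exists and is within $\epsilon$ of $(d,S)$. The matrix

$$\hat\Lambda=\hat\Pi\hat S+\frac ka\big(\hat d-\mathbf 1^\top\hat\Pi\hat S\big)$$

is affine in $k$ and equals $\Lambda_o$ at $k=k_o$. Thus $\|\hat\Lambda-\Lambda_o\|\le C\|k-k_o\|$.

Equation (6) reads $\mathcal T(\Lambda)=H^{-1}(pd+YS)$. It has a unique solution, which gives an NE by Lemma 1. Substituting the definitions of $Y$ and $\hat\Lambda$ gives

$$\mathcal T(\Lambda-\hat\Lambda)=H^{-1}\big(p(d-\hat d)+\hat\Pi(S-\hat S)\big).$$

The right-hand side has norm at most $C\epsilon$. ∎

We use the one-parameter family of designs

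$$q_i=\tau k_i,\qquad r_i=k_i(g-k_i-\tau)/k_j^2.\tag{12}$$

They satisfy (5). They have $q_i>0$ and $r_i\ge0$ whenever $0<\tau\le g-\max_ik_i$. By (10),

$$G=fI-(\kappa+\tau)H^{-1}E_0,\qquad E_0=\begin{pmatrix}0&k_1/k_2\\k_2/k_1&0\end{pmatrix}.$$

The matrix $H^{-1}E_0$ has the left eigenvector $\bar v$ with eigenvalue $-1$, and the right eigenvector $k$ with eigenvalue $f/a$. These eigenvalues differ by at least one, so the spectral projections are bounded in terms of $k_1/k_2$ and $k_2/k_1$. Consequently,

$$\|\mathcal T^{-1}\|\le C\max_{m=1,2}\|(I-\gamma_mS)^{-1}\|,\qquad \gamma_1=\Gamma(k)+\tau,\quad\gamma_2=\frac{1-f\tau}a.\tag{13}$$

Two cases will be used. If $\kappa\ge0$ and $0<\tau\le g$, then $0<\gamma_2\le f\le\gamma_1$. If $\tau=-\kappa$, then

$$G=fI,\qquad q_i=-\kappa k_i,\qquad r_i=k_i/k_j.\tag{14}$$

**Theorem 2.** *Fix a profile, $\nu\in(0,1]$ and $M$. For all $n\ge2$ and $0<\eta\le1$,*

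$$T_+(\mathcal P_n,\eta)\le\frac{Cn^5}{\eta^2}\max\{1,\nu\Gamma(k_o)\}^{2n}.$$

*The same bound holds for $T_0$ with $\Gamma_0$ in place of $\Gamma$.*

*Proof.* Run Algorithm A with $k=k_o$. If $\kappa<0$, use (14). Then $q_i>0$ and $\|\mathcal T^{-1}\|\le1/(1-f)$.

If $\kappa\ge0$, use (12) with $\tau=(g-\max_ik_i)/n$. Since $S^L=0$, (13) gives

$$\|\mathcal T^{-1}\|\le C\sum_{m<L}\big(\nu(\Gamma+\tau)\big)^m\le Cne^{g}\max\{1,\nu\Gamma\}^n.$$

In both cases, take $\epsilon=c\eta\,n^{-1}\max\{1,\nu\Gamma\}^{-n}$ and apply Lemmas 5 and 6.

For $T_0$, use $r_i=0$ and $q_i=k_i(g-k_i)$. By Lemma 2(b), $G$ is a fixed diagonalizable matrix with spectral radius $\Gamma_0$, and the same argument applies. ∎

Since $\gamma_\eta\to\Gamma(k_o)$ as $\eta\to0$, the two theorems solve Problem 1.

**Corollary 1.** *For a fixed profile, $\nu\in(0,1]$ and large enough $M$,*

$$\lim_{\eta\to0}\ \limsup_{n\to\infty}\ \frac{\log\big(1+T_\pm(\mathcal P_n,\eta)\big)}{2n}=\log\max\{1,\nu\Gamma(k_o)\}.$$

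*The same holds with $\liminf$ in place of $\limsup$. It also holds for $T_+$, and for $T_0$ with $\Gamma_0$ in place of $\Gamma$.*

**Remark 2.** Since $\Gamma=a-g<a$, the quantity $T_+(\mathcal P_n,\eta)$ is polynomial whenever $a\le1$. In contrast, every $a>1$ has profiles with $\Gamma>1$. To see this, solve $a=f+2g$ for $f\in(0,1)$. There $\Gamma=1/f>1$. Now decrease $f$ slightly and put $k_1=k_2=(a-f)/2$.

## 4. Problem 2: General signal generators

In this section the generator may have nonzero eigenvalues. Equation (6) is singular when $1/\gamma$ is one of them. We show that the sign constraints can hold every admissible game close to this resonance.

### 4.1. Lower bound

**Theorem 3.** *There are absolute constants $c,\eta_0>0$ with the following property. Let $n\ge2$, $0<\eta\le\eta_0$, $\nu\ge2/3$ and $M\ge2$. For the profile $a=7/2-\eta$, $k_{1,o}=k_{2,o}=3/2$,*

$$T_+(\mathcal G_n,\eta)\ge(c/\eta)^{2n}.$$

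*Proof.* Consider any weights with $q_i,r_i\ge0$, and any solution $k$ of (5) with $|k_i-3/2|\le\eta$. Then $f=1/2+O(\eta)$, $\kappa>0$ and $\Gamma(k)=2+O(\eta)$. Moreover, (5) gives $0\le q_i/k_i\le g-k_i=O(\eta)$. By (9), there is an absolute constant $C_1\ge1$ such that

$$|2-\gamma|\le C_1\eta.\tag{15}$$

Put $\epsilon=2\eta(2C_1\eta)^L$, and take $\eta_0$ so small that $35\epsilon\le\eta\le1/250$. Let $N$ be the $L\times L$ matrix with ones on the superdiagonal and zeros elsewhere. For $\theta\in\{0,\epsilon,\dots,35\epsilon\}$ define

$$S_\theta=\big(2I-\tfrac12N-\theta e_Le_1^\top\big)^{-1},\qquad d=0,\qquad\Lambda_o=\binom1{-1}e_L^\top.$$

Since $\|\frac12N+\theta e_Le_1^\top\|\le1/2$, we have $\|S_\theta\|\le2/3$.

These instances lie in $\mathcal G_n$. Indeed, take $r_i=0$ and $q_i=\frac32(g_o-\frac32)$, which lies between $3\eta$ and $C\eta$. Then $D_o=(2-\eta)I$ and $H_o\Lambda_o=\Lambda_o$, so (6) holds with

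$$Y=\binom1{-1}\big(\eta e_L^\top-\theta e_1^\top\big).$$

The completions (7) have norm $1+O(\eta)\le2$, and $\|K_{i,o}\|<2$.

Suppose that one output is $\eta$-equivalent for ten of the instances. By Lemma 3, two of the nearby equilibria, for parameters $\theta\ne\theta'$, have the same $k$. Take $v$ and $\gamma$ from Lemma 2, and put $\sigma=2-\gamma$ and $h_\theta=v^\top\Lambda_\theta$. Equation (6) gives

$$h_\theta\big(\sigma I-\tfrac12N-\theta e_Le_1^\top\big)=v^\top H^{-1}Y,$$

and the same holds for $\theta'$. The row $\Delta=h_\theta-h_{\theta'}$ therefore satisfies

$$\Delta_m=2\sigma\Delta_{m+1}\quad(m<L),\qquad\sigma\Delta_1=(\theta-\theta')h_\theta e_L+\theta'\Delta_L.$$

Here $h_\theta e_L\ge1-\eta$ and $|\Delta_L|\le2\eta$. With (15) we obtain

$$\epsilon(1-\eta)\le\eta(2|\sigma|)^L+70\epsilon\eta\le\epsilon/2+70\epsilon\eta,$$

which is false for $\eta\le1/250$.

It remains to bound the relative entropy. The difference $S_\theta-S_0$ is not a single entry, but the resolvent identity gives

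$$S_\theta-S_0=\theta\,(S_\theta e_L)(e_1^\top S_0).$$

This matrix has rank at most one and norm at most $35\epsilon$. Under $S_0$, the covariance of $w(t)$ is at most $\frac95I\le nI$. Hence $\mathbb E_0\|(S_\theta-S_0)w(t)\|^2\le n(35\epsilon)^2$. The first two hypotheses of Lemma 4 are used only to obtain this inequality, so its conclusion holds here too. Thus

$$T\ge\frac1{4900\,n\,\eta^2(2C_1\eta)^{2n-2}}\ge(c/\eta)^{2n}.\qquad∎$$

### 4.2. Matching upper bound

To match Theorem 3, the learner aims at slightly wrong gains. This creates room to move $\gamma$ away from the resonance.

**Theorem 4.** *Fix $\beta\in(0,1)$, $\nu<1$ and $M$. There is a constant $C$, depending only on these, such that*

$$T_+(\mathcal G_n,\eta)\le(C/\eta)^{2n}$$

*for all $n\ge2$, all $0<\eta\le1$ and all profiles with $f_o,k_{1,o},k_{2,o}\ge\beta$.*

*Proof.* Let $\delta=c_1\eta\le\beta/4$, with $c_1$ a small constant, and run Algorithm A with $k=k_o+\delta\mathbf 1$. Then $f=f_o-2\delta\ge\beta/2$. The derivative of $1/f-f$ is at most $-2$ on $(0,1)$, so $g\ge g_o+4\delta$ and $g-k_i>3\delta$.

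If $\kappa<0$, use (14), for which $\|\mathcal T^{-1}\|\le1/(1-\nu)$.

If $\kappa\ge0$, every $\tau\in[\delta,3\delta]$ is admissible in (12), and $\|(I-\gamma_2S)^{-1}\|\le1/(1-\nu)$. The number $\gamma_1$ ranges over an interval of length $2\delta$ inside $[\beta/2,C]$. So $\lambda=1/\gamma_1$ ranges over an interval of length at least $c\delta$ inside $(0,2/\beta]$.

By Chebyshev's theorem, a monic polynomial of degree $L$ reaches modulus at least $2(h/4)^L$ on every interval of length $h$. The learner can therefore choose $\tau$ so that $|\det(\lambda I-\hat S)|\ge(c\delta)^L$. Every invertible $L\times L$ matrix $X$ satisfies $\|X^{-1}\|\le\|X\|^{L-1}/|\det X|$. Hence

$$\|(I-\gamma_1\hat S)^{-1}\|\le B:=(C/\delta)^L.$$

In both cases take $\epsilon=c_2\eta/B$, with $c_2$ small. In the second case $\gamma_1\epsilon B\le1/2$, so $\|(I-\gamma_1S)^{-1}\|\le2B$, and (13) gives $\|\mathcal T^{-1}\|\le CB$. By Lemma 6, the error in the gains is at most $C(c_1+c_2)\eta\le\eta$. Lemma 5 requires $Cn^3B^2/\eta^2\le(C/\eta)^{2n}$ samples. ∎

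**Remark 3.** The profile in Theorem 3 depends on $\eta$, but it satisfies the condition of Theorem 4 with $\beta=1/4$. For $2/3\le\nu<1$ and $M\ge2$, the exponent $2n$ is thus exact for the worst case over these profiles. We do not claim it for each fixed profile.

### 4.3. Two relaxations

Both lower bounds depend on the coupling between the players and on the sign of the state weights.

**Proposition 1.** *Fix a profile, $\nu$ and $M$, and let $0<\eta\le1$. On $\mathcal P_n$, and on $\mathcal G_n$ when $\nu<1$, each of the following can be found with probability at least $3/4$ from $Cn^3/\eta^2$ samples.*

1. *Weights with $Q_i>0$ and $R_{ij}=0$ for which the best response to $K_{j,o}$ is within $\eta$ of $K_{i,o}$, for both players.*
2. *$\eta$-equivalent weights with $R_{ij}>0$ and symmetric, possibly indefinite, $Q_i$.*

*Proof.* Run Algorithm A with $k=k_o$ and $\epsilon=c\eta$. Note that $\|(I-fS)^{-1}\|\le1/(1-f)$.

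For the first claim, take $r_i=0$ and $q_i=k_i(g-k_i)$. By Lemma 1, the best response is $(k_i,\ell_i)$, where $\ell_i$ solves row $i$ of (6) with $\ell_j=\ell_{j,o}$. That row is equivalent to

$$(1+p_i)(\ell_i-\ell_{i,o})(I-fS)=p_i(d-\hat d)+e_i^\top\hat\Pi(S-\hat S).$$

Hence $\|\ell_i-\ell_{i,o}\|\le C\epsilon$.

For the second claim, use (14) whatever the sign of $\kappa$. Replace (7) by any symmetric matrix with the required first row. The proof of Lemma 6 is unchanged, and $\|\mathcal T^{-1}\|\le1/(1-f)$. ∎

## 5. Examples

This section evaluates the bounds for two plants and then examines the model-based algorithm of [5]. All values follow from the formulas above, without simulation.

### 5.1. Noisy data

Take $\nu=1$ and $M$ large enough. For $a=3$ and $k_{1,o}=k_{2,o}=5/4$, we have $f_o=1/2$ and $\Gamma=3/2$. With 60 steps of preview ($n=61$) and $\eta=1/250$, we get $\gamma_\eta\approx1.45948$. The bound (11) then exceeds $10^{18}$ samples.

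For $a=5/2$ and $k_{1,o}=k_{2,o}=1$, we have $f_o=1/2$, $\Gamma=1$ and $\Gamma_0=3/2$. A learner that tunes the cross weights needs only $O(n^5/\eta^2)$ samples. A learner that keeps them at zero needs exponentially many when $\eta$ is small. The hard instances in Theorem 1 are themselves generated with zero cross weights. So here it is exponentially cheaper to learn an equivalent game with the wrong cross weights than one with the true ones.

### 5.2. The model-based algorithm with exact data

Resonance also matters without noise. Consider

$$A=\operatorname{diag}(5/2,\ 2/3),\qquad K_{1,o}=(1,\ 1),\qquad K_{2,o}=(1,\ -1).$$

By Lemma 1, this pair is an NE for $Q_i=I/2$, $R_{ii}=1$ and $R_{ij}=0$. The closed loop is $F=\operatorname{diag}(1/2,2/3)$. With these control weights, an iteration of Algorithm 1 in [5] is

$$P_i=Q_i^{(s)}+K_{i,o}^\top K_{i,o}+F^\top P_iF,\qquad\delta_i=\frac{e_1^\top P_iF-K_{i,o}}{1+e_1^\top P_ie_1},$$

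$$Q_i^{(s+1)}=Q_i^{(s)}+\alpha\,(1+e_1^\top P_ie_1)\,\delta_i^\top\delta_i.$$

The reported gain is $K_{i,o}+\delta_i$.

**Proposition 2.** *Let both players use a step size $\alpha\in(0,1]$ and start from $Q_i^{(0)}=q^{(0)}I$, where $0\le q^{(0)}<1/2$. Then the weights converge and $\delta_i\to0$. However, for every finite $s$, every NE of the game with weights $Q_i^{(s)}$ satisfies $\|K_i-K_{i,o}\|\ge1$.*

*Proof.* If $Q_i^{(s)}=\operatorname{diag}(q,q^{(0)})$, the first row of $P_i$ is $(\frac43(q+1),\pm\frac32)$. So $\delta_i=(\frac{2q-1}{7+4q},0)$. The weights remain diagonal, and only $q$ changes:

$$q\longmapsto q+\frac{\alpha(1-2q)^2}{3(7+4q)}.$$

For $0\le q<1/2$, the increment is positive and smaller than $1/2-q$. Thus $q$ increases to $1/2$ without reaching it, and $\delta_i\to0$.

Consider any NE of a game with $q<1/2$. Since $p_i\ge0$ and $a=f(1+p_1+p_2)$, we have $0<f<1$ and $k_i\ge0$. Equation (6) reads $(H-\frac23D)\Lambda=0$, where

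$$f^2\det\big(H-\tfrac23D\big)=(f+k_1)(f+k_2)\big(1-\tfrac23f\big)^2-k_1k_2.\tag{16}$$

By (5), both $k_1$ and $k_2$ are roots of $k^2-gk+q$.

If $k_1=k_2$, then (16) vanishes only when $f+k_1=3/2$. This forces $k_1=1$, $f=1/2$ and $q=1/2$, which is excluded.

If $k_1\ne k_2$, then $k_1+k_2=g$ and $k_1k_2=q$. Hence $f=1/a=2/5$, and (16) equals $(1+q)(11/15)^2-q>0$.

In both cases $\Lambda=0$, whereas $\ell_{i,o}=\pm1$. ∎

The limiting game is equivalent to the observed one, in agreement with [5, Theorem 2]. But a small stopping residual says nothing here about the distance to an equilibrium of the returned game, so [5, Remark 4] cannot be strengthened to such a guarantee. The observed players coordinate on a signal that does not drive the plant, much as in the sunspot equilibria of [17].

## 6. Conclusions

We have determined the worst-case cost of learning an approximately equivalent game when two players share a known scalar plant. For preview generators and positive semi-definite state weights, the sample complexity at small tolerance is polynomial exactly when $\nu(a+f-1/f)\le1$. For general strictly contractive generators and nonnegative cross weights, its worst-case exponent in $1/\eta$ is $2n$. Moving among equivalent games can save exponentially many samples, but it does not remove these barriers while the stated sign constraints are kept.

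The lower bounds carry over to every larger class of instances, including classes with an unknown plant. The upper bounds are proved only for a known scalar plant, and all hard instances use uncontrollable signal states. It remains open whether similar barriers occur for uniformly controllable systems, and what replaces $\Gamma$ for vector plants or for three or more players.
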